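\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Convergence for Social Learning\\
with Gaussian Uncertain Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In social learning with uncertain models, networked agents test
hypotheses that they know only through training samples. For Gaussian
data, Hare, Uribe, Kaplan, and Jadbabaie showed that all beliefs approach
the geometric mean of the agents' limiting uncertain likelihood ratios,
and that unlimited training separates true hypotheses from false ones.
This paper gives a short and complete proof of both results. Summation by
parts writes each log-belief as a combination of past log-ratios with
absolutely summable weights, and both theorems then follow by dominated
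convergence. The argument needs neither posterior concentration nor any
estimate of the one-step likelihood updates. It also strengthens the
rejection of false hypotheses from convergence in probability to almost
sure convergence, and it allows training and testing data to grow
together.
\end{abstract}

\section{Introduction}

Non-Bayesian social learning describes agents who repeatedly pool the
beliefs of their neighbors and correct the result with a private
observation~\cite{JMST}. When the pooling is geometric and the likelihoods
are known, false hypotheses are discarded at an exponential
rate~\cite{LJS,NOU}. In practice, the likelihoods have to be learned from
samples. \emph{Uncertain models} account for this by scoring a hypothesis
with a ratio of predictive densities. They were developed for categorical
data in~\cite{Cat,TV} and for Gaussian data by Hare, Uribe, Kaplan, and
Jadbabaie~\cite{Gauss}, whose two main theorems are our subject.

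The existing proofs are organized around the one-step \emph{update} of
this ratio. In~\cite{Gauss}, the collapse of the posterior to a point mass
gives the limits of the ratio. Four further statements describe the
limits, the expected logarithm, and the finiteness of the update. The
theorems are then sketched, using a convolution lemma from~\cite{RNV} and,
for false hypotheses, a separate argument that splits time into three
ranges. The later treatment in~\cite{Gen} covers more parametric families.
It rests on the Bernstein--von Mises theorem and gives convergence in
probability.

In this work, we eliminate the updates by summing by parts
(Lemma~\ref{lem:net}). The theorem for finite evidence then needs only the
convergence of a Student density to a Gaussian density
(Lemma~\ref{lem:pred}). The theorem for unbounded evidence needs one more
computation (Lemma~\ref{lem:growth}), after which the same argument
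handles true and false hypotheses at once. The outside facts we use are
Stirling's formula and the strong law of large numbers, and, for the
second theorem only, the law of the iterated logarithm.

The individual tools are not new. The symmetry of the ratio in training
and testing data is used in~\cite{Gauss}, and its categorical version is
evaluated with Stirling's formula in~\cite{Cat,TV}. The recursion for the
log-beliefs is the dynamic average consensus algorithm of~\cite{ZM}.
Treating such algorithms as linear filters, which track convergent inputs,
is standard in control~\cite{Kia}, and our passage to the limit is the
classical Toeplitz summation argument. Lemma~\ref{lem:growth} combines a
Gaussian case of Schwarz's expansion~\cite{Schwarz} with the usual
integral formula for the gap in Jensen's inequality. Here that gap is the
generalized likelihood ratio statistic, which is compared with the
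uncertain likelihood ratio for a single observer in~\cite{HLKV}. We prove
each of these steps in the form we need.

Section~\ref{sec:problem} sets up the model and states the theorems.
Section~\ref{sec:ratio} treats a single agent, and Section~\ref{sec:net}
treats the network. Section~\ref{sec:proofs} proves the theorems,
Section~\ref{sec:example} examines unbalanced evidence, and
Section~\ref{sec:con} concludes.

\textbf{Notation:} Agents are indexed by $i,j$ and time by $t$. The
Gaussian density with mean $u$ and variance $v$ is
$\mathcal{N}(\cdot|u,v)$, and its value on a list of numbers is the
product of its values on the entries. A list $D=(z_1,\dots,z_N)$ has
sample mean $u_D=\frac1N\sum_k z_k$ and sample variance
$v_D=\frac1N\sum_k(z_k-u_D)^2$. We write $\|\cdot\|$ for the Euclidean
norm and its operator norm, and $\mathbf{J}$ for the $m\times m$ matrix
with all entries $1/m$.

\section{Problem Formulation, Learning Rule, and Main Results}
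\label{sec:problem}

\subsection{Signals, prior evidence, and uncertain models}

Let $\mathcal{M}=\{1,\dots,m\}$ be the set of agents. Under a hypothesis
$\theta$, the data of agent $j$ have density
$P_{j\theta}=\mathcal{N}(\cdot|u_{j\theta},v_{j\theta})$, with unknown
mean and unknown positive variance. The true state is $\theta^*$. By time
$t$, agent $j$ has seen the first $t$ terms $\boldsymbol{\Omega}_{jt}$ of
an i.i.d.\ sequence with law $P_{j\theta^*}$. Its prior evidence
$\mathbf{r}_j$ for $\theta$ consists of the first $R_j\ge0$ terms of an
i.i.d.\ sequence with law $P_{j\theta}$. Hypotheses are scored separately,
so we fix $\theta$ and mostly omit it from the notation. The agents who
cannot tell $\theta$ from the truth form the set
\[
  \mathcal{S}=\{j\in\mathcal{M}: P_{j\theta}=P_{j\theta^*}\}.
\]

The prior of~\cite{Gauss} is the Gaussian-gamma law with location $0$ and
$\kappa_0=\alpha_0=\beta_0=1$. It assigns to $D=(z_1,\dots,z_N)$ the
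density
\begin{equation}\label{eq:marg}
  \hat P(D)=\int_0^\infty\!\!\int_{\mathbb{R}}
  \mathcal{N}(D|u,\lambda^{-1})\,\mathcal{N}(u|0,\lambda^{-1})\,
  e^{-\lambda}\,du\,d\lambda
  =\frac{\Gamma(\alpha)}{(2\pi)^{N/2}\,\kappa^{1/2}\,\beta^{\alpha}},
\end{equation}
as one sees by completing the square in $u$. Here
\begin{equation}\label{eq:par}
  \kappa=N+1,\qquad \alpha=1+\frac N2,\qquad
  \beta=1+\frac12\Big(\sum_k z_k^2-\frac{(\sum_k z_k)^2}{\kappa}\Big)
       =1+\frac N2\Big(v_D+\frac{u_D^2}{\kappa}\Big).
\end{equation}
In particular, $\hat P(\emptyset)=1$, and $\hat P(D)$ is positive and does
not depend on the order of the entries. Write
$\hat P(D'|D)=\hat P(D,D')/\hat P(D)$. The \emph{uncertain likelihood
ratio} of agent $j$ is
\begin{equation}\label{eq:ulr}
  \Lambda_j(t,R_j)
  =\frac{\hat P(\boldsymbol{\Omega}_{jt}|\mathbf{r}_j)}
        {\hat P(\boldsymbol{\Omega}_{jt})}
  =\frac{\hat P(\mathbf{r}_j,\boldsymbol{\Omega}_{jt})}
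        {\hat P(\mathbf{r}_j)\,\hat P(\boldsymbol{\Omega}_{jt})}
  =\frac{\hat P(\mathbf{r}_j|\boldsymbol{\Omega}_{jt})}
        {\hat P(\mathbf{r}_j)}.
\end{equation}

\subsection{Social learning rule}

The agents weight one another according to a matrix $\mathbf{A}=(a_{ij})$.
Beliefs start from $\mu_{i0}(\theta)=1$ and evolve by
\begin{equation}\label{eq:rule}
  \mu_{i,t+1}(\theta)=\frac{\Lambda_i(t+1,R_i)}{\Lambda_i(t,R_i)}
  \prod_{j=1}^m\mu_{jt}(\theta)^{a_{ij}}.
\end{equation}
The first factor is the \emph{uncertain likelihood update}. Substituting
\eqref{eq:marg} into it gives the closed form displayed in~\cite{Gauss}.

\begin{assumption}\label{as:graph}
The matrix $\mathbf{A}$ is doubly stochastic with positive diagonal, and
the pairs $(i,j)$ with $a_{ij}>0$ are the edges of a connected graph on
$\mathcal{M}$.
\end{assumption}

This is the network assumption of~\cite{Gauss}. Since $\mathbf{A}$ need
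not be symmetric, directed graphs are included.

\subsection{Main results}

The first result is~\cite[Theorem~1]{Gauss}.

\begin{theorem}\label{th:finite}
Under Assumption~\ref{as:graph}, for fixed finite $R_1,\dots,R_m$, with
probability $1$ every agent $i$ satisfies
\[
  \lim_{t\to\infty}\mu_{it}(\theta)
  =\Big(\prod_{j=1}^m\widetilde\Lambda_j\Big)^{1/m},
  \qquad\text{where}\qquad
  \widetilde\Lambda_j
  =\frac{\mathcal{N}(\mathbf{r}_j|u_{j\theta^*},v_{j\theta^*})}
        {\hat P(\mathbf{r}_j)}.
\]
\end{theorem}

The second is~\cite[Theorem~2]{Gauss}, with almost sure convergence in
both cases and with the meaning of the multiple limit spelled out. Put
$n_j=\min\{t,R_j\}$. We call the growth of $t,R_1,\dots,R_m$
\emph{balanced} if
\begin{equation}\label{eq:bal}
  \mathcal{S}=\mathcal{M}\qquad\text{or}\qquad
  \sum_{j\in\mathcal{S}}\log n_j
  =o\Big(\sum_{j\notin\mathcal{S}}n_j\Big).
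\end{equation}

\begin{theorem}\label{th:infinite}
Under Assumption~\ref{as:graph}, with probability $1$ every agent $i$
satisfies
\begin{equation}\label{eq:inf}
  \lim_{t\to\infty}\ \lim_{R_1,\dots,R_m\to\infty}\mu_{it}(\theta)=
  \begin{cases}
    \infty,&\mathcal{S}=\mathcal{M},\\
    0,&\mathcal{S}\ne\mathcal{M}.
  \end{cases}
\end{equation}
On the same event, this is also the limit along every balanced sequence in
which $t,R_1,\dots,R_m$ tend to infinity together. It is the limit as well
when $t\to\infty$ first and then $R_1,\dots,R_m\to\infty$ subject to
\eqref{eq:bal} with $n_j=R_j$.
\end{theorem}

The statement in~\cite{Gauss} does not specify an order of limits. Its
argument for false hypotheses makes the evidence infinite first, which is
\eqref{eq:inf} and carries no side condition. For the other orders,
\eqref{eq:bal} holds automatically if the $R_j$ are equal, or bounded by
fixed powers of one another, however $t$ grows.
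Section~\ref{sec:example} shows that the claim for these orders is false
if \eqref{eq:bal} is dropped.

\section{Properties of Gaussian Uncertain Models}\label{sec:ratio}

\subsection{One growing sample}

We begin with a deterministic fact about predictive densities.

\begin{lemma}\label{lem:pred}
Let $D$ run through a sequence of lists whose lengths tend to infinity,
with $u_D\to u$ and $v_D\to v>0$. Then
$\hat P(\mathbf{z}|D)\to\mathcal{N}(\mathbf{z}|u,v)$ for every fixed
finite list $\mathbf{z}$.
\end{lemma}

\begin{proof}
By \eqref{eq:par}, appending one number $z$ to $D$ raises $\kappa$ by $1$,
$\alpha$ by $\frac12$, and $\beta$ by
$\delta=\frac{\kappa}{2(\kappa+1)}(z-Nu_D/\kappa)^2$. Hence
\eqref{eq:marg} gives the Student density
\[
  \hat P(z|D)=\sqrt{\frac{\kappa}{2\pi(\kappa+1)}}\cdot
  \frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)\sqrt\beta}\cdot
  \Big(1+\frac\delta\beta\Big)^{-\alpha-\frac12}.
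\]
We have $\beta/\alpha\to v$, $\delta\to(z-u)^2/2$, and
$\Gamma(\alpha+\frac12)/\Gamma(\alpha)\sim\sqrt\alpha$ by Stirling's
formula. The three factors therefore tend to $(2\pi)^{-1/2}$, $v^{-1/2}$,
and $e^{-(z-u)^2/(2v)}$. For a longer list, apply this to each factor of
$\hat P(\mathbf{z}|D)=\prod_k\hat P(z_k|D,z_1,\dots,z_{k-1})$. This is
allowed because appending finitely many fixed numbers does not change the
limits of $u_D$ and $v_D$.
\end{proof}

By the strong law, the lemma applies almost surely to the observations and
to the prior evidence. The last and first expressions in \eqref{eq:ulr}
thus give, with probability $1$,
\begin{align}
  \lim_{t\to\infty}\Lambda_j(t,R_j)
  &=\widetilde\Lambda_j\in(0,\infty)
  &&\text{for each fixed }R_j,\label{eq:limt}\\
  \lim_{R\to\infty}\Lambda_j(t,R)
  &=\frac{\mathcal{N}(\boldsymbol{\Omega}_{jt}|u_{j\theta},v_{j\theta})}
         {\hat P(\boldsymbol{\Omega}_{jt})}\in(0,\infty)
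  &&\text{for each fixed }t.\label{eq:limR}
\end{align}

\subsection{Two growing samples}

The next lemma is needed only for Theorem~\ref{th:infinite}. It uses the
law of the iterated logarithm~\cite{HW} in the following form: the average
of $N$ i.i.d.\ variables of finite variance differs from their expectation
by $O(\sqrt{\log\log N/N})$ almost surely.

\begin{lemma}\label{lem:growth}
With probability $1$, $\log\Lambda_j(t,R)/L_j(t,R)\to1$ as
$n=\min\{t,R\}\to\infty$, where
\[
  L_j(t,R)=
  \begin{cases}
    \log n,&j\in\mathcal{S},\\[2pt]
    -\int_0^1\min\{Rs,\,t(1-s)\}\,q_j(s)\,ds,&j\notin\mathcal{S},
  \end{cases}
\]
and $q_j$ is a deterministic, continuous, positive function on $[0,1]$.
For $j\notin\mathcal{S}$ there are constants $c,C>0$ with
$cn\le-L_j(t,R)\le Cn$.
\end{lemma}

\begin{proof}
Suppose that $N\to\infty$ while $(u_D,v_D)$ stays in a compact subset of
$\mathbb{R}\times(0,\infty)$. Then $\beta=\alpha v_D+O(1)$ by
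\eqref{eq:par}, so $\alpha\log(\beta/\alpha)=\frac N2\log v_D+O(1)$.
Inserting
$\log\Gamma(\alpha)=\alpha\log\alpha-\alpha-\frac12\log\alpha+O(1)$ in
\eqref{eq:marg} gives
\begin{equation}\label{eq:bic}
  \log\hat P(D)=-\tfrac N2\log(2\pi e\,v_D)-\log N+O(1).
\end{equation}

Let $\mathbf{r}$ and $\boldsymbol{\Omega}$ be the two samples of agent
$j$, of sizes $R$ and $t$. For $s\in[0,1]$ put
\[
  d=u_{\mathbf{r}}-u_{\boldsymbol{\Omega}},\qquad
  V(s)=(1-s)v_{\mathbf{r}}+s\,v_{\boldsymbol{\Omega}}+s(1-s)d^2,\qquad
  f=-\tfrac12\log V.
\]
The pooled sample has variance $V(p)$, where $p=t/(R+t)$, and its mean
lies between the two sample means. By the strong law, \eqref{eq:bic}
applies to all three samples as $n\to\infty$, with constants that may
depend on the outcome but not on $t$ or $R$. Thus
\[
  \log\Lambda_j(t,R)=\log\frac{Rt}{R+t}
  -\big[Rf(0)+tf(1)-(R+t)f(p)\big]+O(1).
\]
The bracket equals $R\int_0^p sf''(s)\,ds+t\int_p^1(1-s)f''(s)\,ds$. To
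see this, integrate by parts and note that the terms in $f'(p)$ cancel
because $Rp=t(1-p)$. Since $n/2\le Rt/(R+t)\le n$, we obtain
\begin{equation}\label{eq:key}
  \log\Lambda_j(t,R)=\log n-\int_0^1\min\{Rs,\,t(1-s)\}\,f''(s)\,ds+O(1),
  \qquad f''=\frac{d^2}{V}+\frac{(V')^2}{2V^2}.
\end{equation}
The kernel in this integral lies between $n\min\{s,1-s\}$ and $n$, and
$V'(s)=v_{\boldsymbol{\Omega}}-v_{\mathbf{r}}+(1-2s)d^2$.

Let $j\in\mathcal{S}$. The law of the iterated logarithm, applied to the
data and their squares, shows that $d$ and
$v_{\boldsymbol{\Omega}}-v_{\mathbf{r}}$ are $O(\sqrt{\log\log n/n})$.
Hence $f''=O(\log\log n/n)$ uniformly on $[0,1]$, and the integral is
$O(\log\log n)=o(\log n)$.

Let $j\notin\mathcal{S}$. By the strong law, $f''$ converges uniformly to
the function $q_j$ obtained by replacing the sample means and variances
with the true ones. This function is positive: either the means differ and
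its first term is positive, or they agree and
$V'=v_{j\theta^*}-v_{j\theta}\ne0$. The integral is therefore
$-(1+o(1))L_j(t,R)$. The bounds on the kernel give $cn\le-L_j\le Cn$, so
the remaining terms $\log n+O(1)$ are negligible.
\end{proof}

\section{Aggregation of the Uncertain Likelihood Ratios}\label{sec:net}

All that we need from the network is one identity, in which the updates no
longer appear.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:graph}, there are real numbers $b_{ij}(k)$,
depending only on $\mathbf{A}$, such that
\begin{equation}\label{eq:filter}
  \log\mu_{it}(\theta)
  =\sum_{j=1}^m\sum_{k=0}^t b_{ij}(k)\log\Lambda_j(t-k,R_j),
  \qquad \sum_{k=0}^\infty|b_{ij}(k)|<\infty,
  \qquad \sum_{k=0}^\infty b_{ij}(k)=\frac1m.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_{ij}(k)$ be the entries of $\mathbf{B}_k$, where
$\mathbf{B}_0=\mathbf{I}$ and
$\mathbf{B}_k=\mathbf{A}^k-\mathbf{A}^{k-1}$ for $k\ge1$. With
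$\mathbf{x}_t=(\log\mu_{jt}(\theta))_j$ and
$\mathbf{y}_t=(\log\Lambda_j(t,R_j))_j$, the rule \eqref{eq:rule} reads
$\mathbf{x}_{t+1}=\mathbf{A}\mathbf{x}_t+\mathbf{y}_{t+1}-\mathbf{y}_t$,
and $\mathbf{x}_0=\mathbf{y}_0=\mathbf{0}$. Hence
\[
  \mathbf{x}_t
  =\sum_{k=0}^{t-1}\mathbf{A}^k(\mathbf{y}_{t-k}-\mathbf{y}_{t-k-1})
  =\sum_{k=0}^{t}\mathbf{B}_k\,\mathbf{y}_{t-k}.
\]
The series $\sum_k\mathbf{B}_k$ telescopes, so the other two claims follow
from the standard bound $\|\mathbf{A}^k-\mathbf{J}\|\le\rho^k$ with
$\rho<1$. We recall its proof. Double stochasticity gives
\[
  \|\mathbf{z}\|^2-\|\mathbf{A}\mathbf{z}\|^2
  =\sum_{i,j}a_{ij}\big(z_j-(\mathbf{A}\mathbf{z})_i\big)^2 .
\]
As $a_{ii}>0$, this vanishes only if $z_j=z_i$ along every edge, that is,
only if $\mathbf{z}$ is constant. So $\mathbf{A}$ has norm $\rho<1$ on the
invariant subspace of vectors with sum zero. The bound follows because
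$\mathbf{A}^k-\mathbf{J}=\mathbf{A}^k(\mathbf{I}-\mathbf{J})$ and
$\mathbf{I}-\mathbf{J}$ is the orthogonal projection onto that subspace.
\end{proof}

\section{Proofs of Theorems~\ref{th:finite} and~\ref{th:infinite}}
\label{sec:proofs}

Both proofs apply dominated convergence to the sum over $k$ in
\eqref{eq:filter}, with the terms $k>t$ taken to be zero.

\subsection{Proof of Theorem~\ref{th:finite}}

By \eqref{eq:limt}, almost surely each sequence $\log\Lambda_j(t,R_j)$
converges to $\log\widetilde\Lambda_j$, and so it is bounded. Dominated
convergence in \eqref{eq:filter} gives
\[
  \lim_{t\to\infty}\log\mu_{it}(\theta)
  =\sum_{j=1}^m\sum_{k=0}^\infty b_{ij}(k)\log\widetilde\Lambda_j
  =\frac1m\sum_{j=1}^m\log\widetilde\Lambda_j .
\]
Taking exponentials proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:infinite}}

Fix an outcome for which \eqref{eq:limt}, \eqref{eq:limR}, and
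Lemma~\ref{lem:growth} hold for every agent. We repeat the preceding
argument with the quotients
\[
  Q_k=\frac{\log\Lambda_j(t-k,R)}{L_j(t,R)},\qquad 0\le k\le t,
\]
as $n=\min\{t,R\}\to\infty$. Note that $|L_j(t,R)|$ is nondecreasing in
$t$ and tends to infinity with $n$.

First, $Q_k\to1$ for each fixed $k$. Replacing $t$ by $t-k$ lowers $n$ by
at most $k$, and it multiplies the kernel $\min\{Rs,t(1-s)\}$ by a factor
between $1-k/t$ and $1$. So $L_j(t-k,R)/L_j(t,R)\to1$, and
Lemma~\ref{lem:growth} applies.

Second, $\max_k|Q_k|\le2$ once $n$ is large. By Lemma~\ref{lem:growth},
there is a $T$ such that
$|\log\Lambda_j(\tau,R)|\le2|L_j(\tau,R)|\le2|L_j(t,R)|$ whenever
$T\le\tau\le t$ and $R\ge T$. For the finitely many $\tau<T$, the sequence
$\log\Lambda_j(\tau,R)$ is bounded in $R$ by \eqref{eq:limR}.

Dominated convergence gives $\sum_k b_{ij}(k)Q_k\to1/m$. By
\eqref{eq:filter}, as $t,R_1,\dots,R_m\to\infty$ in any manner,
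\begin{equation}\label{eq:rate}
  \log\mu_{it}(\theta)=\frac1m\sum_{j=1}^m(1+o(1))\,L_j(t,R_j).
\end{equation}
Here $L_j=\log n_j$ for $j\in\mathcal{S}$, and $L_j\le-cn_j$ for
$j\notin\mathcal{S}$. The right side therefore tends to $+\infty$ if
$\mathcal{S}=\mathcal{M}$, and to $-\infty$ along every balanced sequence
if $\mathcal{S}\ne\mathcal{M}$. This proves the claim about joint limits.

The iterated limits follow from it. For fixed $t$, the log-belief has a
finite limit as $R_1,\dots,R_m\to\infty$, by \eqref{eq:limR} and
\eqref{eq:filter}. Choose $R_j=R_j(t)\ge t$ so large that the log-belief
is within $1$ of this limit. Then every $n_j$ equals $t$, so the sequence
is balanced, and \eqref{eq:inf} follows. In the other order, the inner
limit exists by Theorem~\ref{th:finite}, and we choose $t\ge\max_jR_j$ in
the same way. \qed

\section{An Example with Unbalanced Evidence}\label{sec:example}

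Take $m=2$ and $\mathbf{A}=\mathbf{J}$. Suppose that agent $1$
distinguishes $\theta$ from $\theta^*$ and agent $2$ does not, so that
$\theta$ is false and $\mathcal{S}=\{2\}$. Let $R_1=k$,
$R_2=\lceil e^{k^2}\rceil$, and $t\ge R_2$, with $k\to\infty$. Then
$L_1\ge-Ck$ and $L_2\ge k^2$, so \eqref{eq:rate} gives
$\mu_{it}(\theta)\to\infty$ almost surely for both agents.

The network accepts a false hypothesis even though the evidence of every
agent grows without bound. As $t$ may be arbitrarily large, the same
happens when $t\to\infty$ is taken first. Some restriction such as
\eqref{eq:bal} is thus unavoidable for these two readings of the limit.

\section{Conclusion and Future Work}\label{sec:con}

Both convergence theorems for Gaussian uncertain models follow from the
identity \eqref{eq:filter} and the closed form \eqref{eq:marg}. The proof
also gives the growth rates \eqref{eq:rate}. An agent whose evidence
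agrees with its observations raises the log-belief by an amount
logarithmic in its smaller sample size, while an agent who sees a
discrepancy lowers it by a linear amount.

Lemma~\ref{lem:net} does not depend on the Gaussian model, so other
parametric families would require only analogues of
Lemmas~\ref{lem:pred} and~\ref{lem:growth}. It would also be of interest
to modify the learning rule so that it rejects false hypotheses however
unevenly the evidence is distributed.

\end{document}
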